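# The Price of Differential Privacy Between Features Is Logarithmic in the Dimension for Every Estimation Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

When the features of a dataset belong to different owners, it is natural to protect each attribute value rather than each whole record. Heinze-Deml, McWilliams and Meinshausen used this notion for high-dimensional $\ell_2$-penalized learning. Record-level privacy can require a sample size polynomial in the number of features $p$, and published methods avoid this cost under the weaker notion only for particular problems.

We show that it can always be avoided, and we determine the worst-case price. Every estimator that uses $m$ records, with values in any metric space, has a purely private version whose sample size and error grow only by logarithmic factors. Nothing is assumed about its sensitivity or about the dimension of its output. For $n\le p$ records with binary features, put $S=\epsilon n/(m\log p)$. The worst ratio of the private minimax error on $n$ records to the non-private one on $m$ records is infinite when $S$ is below a constant, and is $\Theta(\log p/\log S)$ when $S$ is above a larger constant. For Euclidean loss the ratio is then bounded. Three parties can attain these bounds without a trusted curator, while two cannot. The construction is not computationally efficient.

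## 1. Introduction

Studies in genomics and medicine often measure far more variables than individuals, and different institutions hold different variables. Differential privacy (Dwork et al., 2006b) gives a formal guarantee for combining such data, but its usual record-level form is expensive in this regime. Even the means of $p$ binary features require about $\sqrt p$ records (Bun et al., 2014), whereas $O(\log p)$ suffice without privacy.

Heinze-Deml et al. (2017) work with a weaker guarantee, which hides any single entry of the data table. Their algorithm PrIDE fits $\ell_2$-penalized models from noisy random projections. They identify poor scaling with dimension as a central obstacle, and ask how the full model can be estimated under formal guarantees. PrIDE relies on the fact that one entry moves a linear projection only slightly. Most statistical procedures have no such property: one entry may alter a selected model, a tuning parameter, or every coordinate of a fitted vector.

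We ask whether privacy between features removes the curse of dimensionality for estimation *in general*. It does, up to logarithmic factors which we show to be necessary.

**Summary of contributions.** §2 describes the class of problems. In §3 we introduce PrAGUE (PRivate AGgregation of Unrestricted Estimators), which turns an arbitrary estimator into a private one. §4 establishes the following.

- §4.1 **Privacy**: PrAGUE satisfies pure differential privacy between features. It needs no curator if there are at least three parties (Theorem 1).
- §4.2 **Utility**: its error is at most a logarithmic multiple of the error of the given estimator on about $\epsilon n/\log(np)$ records (Theorem 3). For Euclidean loss the multiple is constant (Theorem 4).
- §4.3 **Optimality**: the loss in sample size, the loss in accuracy and the trade-off between them are all optimal up to constants (Theorem 5).

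Applications are given in §5 and earlier work is reviewed in §6.

## 2. Problem setting

The data form a table $\mathbf X\in\mathcal A^{n\times p}$ over an alphabet with $q\ge2$ symbols. Any response is one of the columns. Real values stored to $b$ bits correspond to $q=2^b$, and our bounds depend on $q$ only through $\log q$. The columns are divided among $K$ parties. Logarithms are natural unless indicated.

An *estimation problem* consists of a metric space $(\Theta,\rho)$ and a set of pairs $(P,\theta)$, where $P$ is a distribution on $\mathcal A^p$ and $\theta\in\Theta$ is the target. Its *minimax radius* $r_m$ is the infimum of all $r$ for which some estimator $T$, applied to $m$ independent rows from $P$, satisfies
$$\mathbb P[\rho(T,\theta)\le r]\ge 7/8\qquad\text{for every pair }(P,\theta).$$
We write $r_n^{\epsilon,\delta}$ for the same quantity with $n$ rows and estimators that satisfy Definition 1 below. The *price of privacy* $\Gamma=\Gamma(n,m,p,q,\epsilon,\delta)$ is the least number such that
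$$r_n^{\epsilon,\delta}\le\Gamma\, r_m\qquad\text{for every estimation problem}.$$
If no finite number works, $\Gamma=\infty$.

**Example scenarios.**

(**A**) One party holds gene expressions and another holds genomic confounders. The estimator selects variables, tunes a penalty and returns adjusted effects. The loss is Euclidean.

(**B**) The target is a covariance matrix in spectral norm, a distribution in Wasserstein distance, or a causal graph in an edit distance.

## 3. The PrAGUE algorithm

Fix $0<\epsilon\le1$ and an estimator $T:\mathcal Z\to\Theta$, where $\mathcal Z=\mathcal A^{m\times p}$ is the set of *blocks* of $m$ rows. Put
$$B=\lfloor n/m\rfloor,\qquad L=\log(npq),\qquad M=\frac{\epsilon B}{2L}.$$
We assume $B\ge2$, so that $L>1$ and $M\le B/2$. The number $M$ acts as an effective number of blocks.

A *model* is a strictly positive probability distribution on $\mathcal Z$. A *proposal rule* assigns to each model $\mu$ a finitely supported distribution $\pi_\mu$ over models. It does not depend on the data. The rules we use are constructed in Appendix A.

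> **Algorithm 1** PrAGUE
>
> **Input:** $\mathbf X$, $T$, $\rho$, $\epsilon$, a proposal rule.
> 1. Split the first $Bm$ rows into blocks $\mathbf z=(z_1,\dots,z_B)$.
> 2. Form the data-independent prior $\Lambda$ over models.
> 3. Draw $\hat\mu$ with probability proportional to $\Lambda(\mu)W_{\mathbf z}(\mu)$.
> 4. Compute the centre $c_{\hat\mu}$.
>
> **Output:** $\hat\theta=c_{\hat\mu}$.

In **Step 2**, noise is added to models and the data are left untouched. For a model $\nu$, let $\mathsf N\nu$ be the law of a block drawn from $\nu$ after each entry is independently replaced, with probability $1/(np)$, by a uniform symbol. No entry is replaced with probability at least $1-m/n$, and the transition probabilities of one entry lie in $[1/(npq),1]$. Hence, for blocks $z,z'$ that differ in one entry,
$$\mathsf N\nu(z)\ge(1-1/B)\,\nu(z),\qquad \mathsf N\nu(z)\le e^L\,\mathsf N\nu(z').\tag{1}$$
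Start from the uniform model $\mu_0$. Given $\mu_t$, draw $\nu_t\sim\pi_{\mu_t}$ and set $\mu_{t+1}=\mathsf N\nu_t$. The prior $\Lambda$ is the law of $\mu_\tau$, where $\tau$ is independent of this chain and $\mathbb P[\tau=t]=2^{-t-1}$ for $t\ge0$.

In **Step 3**, the weight is the tempered likelihood
$$W_{\mathbf z}(\mu)=\prod_{b=1}^B\mu(z_b)^{M/B}.$$

In **Step 4**, we use the median radius
$$R_\mu(\theta)=\min\big\{u\ge0:\ \mu\{z:\rho(T(z),\theta)\le u\}>1/2\big\}.$$
The centre $c_\mu$ minimizes $R_\mu$ over the finite set $T(\mathcal Z)$, with ties broken in a fixed order.

If $T$ is randomized, draw $B$ independent seeds, tag each block with its index, and evaluate $T$ with the seed named by the tag. Then $\mathcal Z=\{1,\dots,B\}\times\mathcal A^{m\times p}$, and $\mathsf N$ leaves the tag alone. The analysis uses only (1) and $\log_2|\mathcal Z|\le npq$, which hold in both cases.

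## 4. Analysis

The first definition is Definition 1 of Heinze-Deml et al. (2017) with all columns protected. The second states their distributed requirement in terms of what the parties see.

**Definition 1 (Privacy between features).** *An algorithm is $(\epsilon,\delta)$-private between features if, for all tables $\mathbf X,\mathbf X'$ that differ in one entry and all events $\mathcal D$,*
$$\mathbb P[\mathrm{Alg}(\mathbf X)\in\mathcal D]\le e^\epsilon\,\mathbb P[\mathrm{Alg}(\mathbf X')\in\mathcal D]+\delta .$$

**Definition 2 (Distributed privacy).** *A protocol is $\epsilon$-private against a coalition of parties if the coalition's entire view satisfies this inequality, with $\delta=0$, whenever the changed entry is held outside the coalition.*

Parties follow the protocol and have private pairwise channels. Their computing power is unrestricted.

### 4.1 Distributed privacy guarantee

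**Theorem 1.** *For every proposal rule, PrAGUE is $(\epsilon,0)$-private between features. For $K\ge3$ and any $\eta>0$, there is a protocol that is $(\epsilon+\eta)$-private against every coalition of fewer than $K/2$ parties, and whose output probabilities are within a factor $e^\eta$ of those of PrAGUE.*

The second assertion is a standard use of secure computation. The next observation, obtained by the method of McGregor et al. (2010), shows that a third party is needed.

**Proposition 2.** *Let two parties hold $d$ binary features each. There are distributions $P_0,P_1$ with disjoint supports such that, for any protocol on $n$ rows that is $1$-private against each party, the laws of the transcript under $P_0$ and $P_1$ are within total variation distance $4n(0.86)^d$.*

### 4.2 Estimation error of PrAGUE

For $\theta\in\Theta$, let $r_{\mathbf z}(\theta)$ be the least $r$ such that at least $3B/4$ of the estimates $T(z_1),\dots,T(z_B)$ lie within distance $r$ of $\theta$.

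**Theorem 3 (Every estimator, every metric).** *Suppose $M\ge32$. For every $T$ and $(\Theta,\rho)$ there is a proposal rule with the following property. On every table, with probability at least $1-4\cdot2^{-M/16}$,*
$$\rho(\hat\theta,\theta)\le108\,\frac{L}{\log M}\;r_{\mathbf z}(\theta)\qquad\text{simultaneously for all }\theta\in\Theta .$$

*Proof strategy.* (Details are in Appendix A.) Consider the tempered Bayes factor against a model,
$$F_{\mathbf z}(\mu)=\mathbb E_{\nu\sim\pi_\mu}\frac{W_{\mathbf z}(\nu)}{W_{\mathbf z}(\mu)} .$$
A model with a large Bayes factor is outweighed by its own successors in the chain. This gives $\mathbb E F_{\mathbf z}(\hat\mu)\le4$, however many steps are needed to reach a good model (Lemma 7).

It remains to find proposals that make $F_{\mathbf z}(\mu)$ large whenever $\mu$ is inaccurate (Lemma 8). By duality we may assume that the offending dataset is random with a known law. We then run a Markov chain that alternates between datasets and blocks. Its displacement in $\Theta$ grows at most linearly with time. The information it retains about its start is at most $\log|\mathcal Z|$, so it can fall by a factor of order $M$ only $O(L/\log M)$ times before reaching a constant. A step at which it falls more slowly supplies the proposal. $\square$

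**Theorem 4 (Euclidean loss).** *Let $\Theta=\mathbb R^d$ with the Euclidean metric, for any $d$. For every $T$ there is a proposal rule such that, on every table, with probability at least $1-800e^{-M/12}$,*
$$\|\hat\theta-\theta\|_2\le7200\,r_{\mathbf z}(\theta)\qquad\text{simultaneously for all }\theta\in\mathbb R^d .$$
*In particular, $r_n^{\epsilon,0}\le7200\,r_m$ whenever $M\ge120$.*

**Discussion.** The algorithm is told neither the statistical model nor the accuracy of $T$. If $T$ adapts to sparsity, smoothness or low effective rank, then so does PrAGUE. A non-private error bound $C_0m^{-a}$ becomes
$$O\big(C_0\,L^{1+a}(\epsilon n)^{-a}\big)$$
for a general metric, and $O(C_0(L/\epsilon n)^{a})$ for Euclidean loss.

### 4.3 The price of privacy

**Theorem 5.** *Let $q=2$, let $p$ exceed an absolute constant, and let $m\le n\le p$, $0<\epsilon\le1$ and $0\le\delta\le\epsilon/p$. Put $S=\epsilon n/(m\log p)$.*

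*(i) If $S\le1/90$, then $\Gamma=\infty$. This holds even among problems with Euclidean loss.*

*(ii) If $S\ge1200$, then*
$$\frac1{20}\,\frac{\log p}{\log S}\ \le\ \Gamma\ \le\ 648\,\frac{\log p}{\log S}.$$

*Proof strategy.* The upper bound follows from Theorem 3. For the lower bound, the parameter attaches a long binary word to each nonzero point of a vector space over a field of size about $S$. The distance between two parameters is the least codimension of a subspace on which they agree. An informative record reveals the words on a random hyperplane, and so is itself within distance one of the truth. However, each word appears in too few records to be recovered privately. A private estimator therefore ends up at the largest possible distance. $\square$

**Discussion.** There are two separate costs. A factor of order $\log p/\epsilon$ in sample size must be paid before any general guarantee exists. For Euclidean loss this is the whole cost. For general losses a further factor $\Theta(\log p)$ in accuracy is lost at that sample size, and reducing it to a constant requires $S=p^{\Omega(1)}$.

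## 5. Applications

### 5.1 Penalized regression and cross validation

Consider the objective studied by Heinze-Deml et al. (2017),
$$\beta^*=\operatorname*{argmin}_{b}\ \frac1n\sum_{i=1}^n f(b^\top x_i,y_i)+\frac\lambda2\|b\|_2^2 ,$$
where $\mathcal A\subset\mathbb R$ and $f$ is convex and differentiable in its first argument, with derivative $f'$. Put $g_i=f'(x_i^\top\beta^*,y_i)\,x_i$ and $v^2=\frac1n\sum_i\|g_i\|_2^2$.

**Corollary 6.** *If $n\ge241L/\epsilon$, there is an estimator that is $(\epsilon,0)$-private between features and satisfies, on every table, with probability at least $0.9$,*
$$\|\hat\beta-\beta^*\|_2\le C\,\frac v\lambda\sqrt{\frac{\log(npq)}{\epsilon n}} ,$$
*where $C$ is an absolute constant.*

No condition on the rank or the smallest singular value is needed, and the response is protected too. If $|f'|\le1$, as in logistic regression, then $v^2\le r_{\rm eff}\|\hat\Sigma\|_2$, where $\hat\Sigma=\frac1n\sum_i x_ix_i^\top$ and $r_{\rm eff}$ is its effective rank. The comparison with PrIDE is statistical only, since PrIDE is fast and uses a single round of communication.

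Heinze-Deml et al. also note that cross validation across parties compromises their privacy guarantee. Here it can be placed inside $T$, together with variable selection and confounder adjustment. Theorem 4 then bounds the private error by a constant times the error of that entire procedure on $m\asymp\epsilon n/L$ rows. This covers scenario (**A**).

### 5.2 Other losses

Theorem 3 covers each loss in scenario (**B**), with no analysis beyond the non-private one. It also covers the maximum of any finite number of weighted losses, since this is again a metric. Many analyses that are simultaneously accurate on $m$ rows can therefore be released together, with no composition cost depending on their number.

## 6. Related work

**Privacy for single attributes.** Definition 1 appears in Kifer and Machanavajjhala (2011) and Kenthapadi et al. (2013). The closest work is Ghazi et al. (2023). They obtain mild dependence on $p$ for histograms, robust halfspaces and averaged errors of marginals, using a separate algorithm for each task. They also prove a nearly matching lower bound for histograms. Theorem 5(i) is a packing bound of that familiar kind (Hardt and Talwar, 2010). Our main contributions are Theorem 3, which treats every metric loss, and the matching trade-off in Theorem 5(ii).

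**General transformations.** Splitting the data into blocks, and summarizing estimates by the centre of a small majority ball, both go back to the sample-and-aggregate method of Nissim et al. (2007). Later aggregators (Smith, 2011; Tsfadia et al., 2022) and reductions from robustness (Asi et al., 2023; Hopkins et al., 2023) give record-level privacy. Their general guarantees carry a polynomial cost in the dimension, as record-level lower bounds require.

**Origins of the techniques.** Step 3 is an exponential mechanism (McSherry and Talwar, 2007). Privacy of posterior sampling under Lipschitz log-likelihoods was observed by Dimitrakakis et al. (2014). Improving a model until no test rejects it underlies private multiplicative weights (Hardt and Rothblum, 2010), and smoothing after each update resembles the share step of Herbster and Warmuth (1998). Fitzsimons (2026) samples an entire multiplicative-weights sequence from a likelihood envelope to obtain the square-root rate for purely private query release; see also Zou (2026). Those results concern linear queries and depend on the logarithm of the universe size, which here is $p\log q$.

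The information ratio in Lemma 8 is the one studied in strong data processing inequalities (Ahlswede and Gács, 1976). The random slabs used for Theorem 4 are a form of locality-sensitive hashing (Datar et al., 2004). The finite-field construction for Theorem 5(ii) was prompted by a recollection of recent work on the duality of metric entropy. We cannot give a verified reference for that work, and we use no result from it.

**Distributed privacy.** Replacing a curator by secure computation is due to Dwork et al. (2006a). Proposition 2 combines the conditioning argument of McGregor et al. (2010) with the inner-product extractor of Chor and Goldreich (1988).

## 7. Conclusions and further work

Under privacy between features, no estimation problem with a metric loss suffers more than a logarithmic penalty for its dimension, in sample size or in accuracy. For binary features and $n\le p$, Theorem 5 gives the worst-case penalty up to constants.

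The guarantee is weaker than record-level privacy. In particular, it gives little protection to a trait that is encoded redundantly in many entries. PrAGUE is also an existence result: its models live on an exponentially large set, and the general proposal rule comes from a separation argument. It remains open which estimators admit an efficient transformation, and which metrics share the constant factor of the Euclidean case.

# Supplementary Information

## Appendix A. Proofs

### A.1 Privacy

**Proof of Theorem 1.** By (1), every model in the support of $\Lambda$ satisfies $\mu(z)\le e^L\mu(z')$ for blocks that differ in one entry. Changing one entry of $\mathbf X$ affects at most one block. It therefore changes each $W_{\mathbf z}(\mu)$, and hence the normalizing sum in Step 3, by a factor of at most $e^{LM/B}=e^{\epsilon/2}$. Thus $\hat\mu$, and with it $\hat\theta$, is $(\epsilon,0)$-private.

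There are finitely many tables and outputs. For large enough $k$, round all output distributions to multiples of $2^{-k}$, keeping their supports and changing each probability by a factor of at most $e^{\eta/2}$. The rounded algorithm is $(\epsilon+\eta,0)$-private and is a deterministic function of $\mathbf X$ and $k$ uniform bits.

Let every party supply $k$ uniform bits, and evaluate this function on their exclusive-or using Lemma 13. A coalition's view can be generated from its own data, its own bits and the output. Given its own bits, the exclusive-or is still uniform. The view is therefore a post-processing of the rounded algorithm. ∎

**Proof of Proposition 2.** For $\theta\in\{0,1\}$, let $P_\theta$ be uniform on $\{(x,y)\in\mathbb F_2^d\times\mathbb F_2^d:\langle x,y\rangle=\theta\}$. First run the protocol on a uniformly random table, and condition on a transcript $\omega$.

The probability of $\omega$ factorizes over the parties, so their tables remain independent. By privacy and Bayes' rule, each bit, given any set of other bits, equals one with probability in $[1/(1+e),e/(1+e)]$. Condition also on rows $1,\dots,i-1$. Then $x_i$ and $y_i$ are independent. Revealing their bits one at a time shows that each of their probability vectors has squared Euclidean norm at most $\chi^d$, where $\chi=(1+e^2)/(1+e)^2$.

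The matrix $((-1)^{\langle x,y\rangle})_{x,y}$ has norm $2^{d/2}$. The conditional mean of $(-1)^{\langle x_i,y_i\rangle}$ is thus at most $\gamma=(\sqrt2\chi)^d\le0.86^d$ in absolute value.

Let $G_\theta$ be the event that all $n$ inner products equal $\theta$. Multiplying conditional probabilities shows that $\mathbb P[G_\theta\mid\omega]$, and hence $\mathbb P[G_\theta]$, lies between $2^{-n}(1-\gamma)^n$ and $2^{-n}(1+\gamma)^n$. So
$$\frac{\mathbb P[\omega\mid G_\theta]}{\mathbb P[\omega]}\ge\Big(\frac{1-\gamma}{1+\gamma}\Big)^n\ge1-2n\gamma .$$
Given $G_\theta$, the rows are independent with law $P_\theta$. Each of the two transcript laws is therefore within $2n\gamma$ of the unconditioned one. ∎

### A.2 The sampled model has a small Bayes factor

**Lemma 7.** *For every proposal rule and every $\mathbf z$, $\ \mathbb E F_{\mathbf z}(\hat\mu)\le4$.*

**Proof.** We drop the subscript $\mathbf z$. The normalizing sum in Step 3 is $Z=\sum_{t\ge0}2^{-t-1}\mathbb E W(\mu_t)\in(0,1]$. Since $M\le B/2$ and $B\ge2$, (1) gives
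$$W(\mathsf N\nu)\ge(1-1/B)^{B/2}W(\nu)\ge\tfrac12W(\nu).$$
Hence $\mathbb E[W(\mu_{t+1})\mid\mu_t]\ge\frac12W(\mu_t)F(\mu_t)$, and
$$Z\,\mathbb E F(\hat\mu)=\sum_{t\ge0}2^{-t-1}\mathbb E[W(\mu_t)F(\mu_t)]\le4\sum_{t\ge0}2^{-t-2}\,\mathbb E W(\mu_{t+1})\le4Z.\qquad∎$$

We need three properties of the median radius. For all $\theta,\theta'\in\Theta$,
$$|R_\mu(\theta)-R_\mu(\theta')|\le\rho(\theta,\theta'),\tag{2}$$
$$\mu\{z:\rho(T(z),\theta)<R_\mu(\theta)\}\le1/2,\tag{3}$$
$$R_\mu(c_\mu)\le2R_\mu(\theta),\qquad\rho(c_\mu,\theta)\le3R_\mu(\theta).\tag{4}$$
Property (2) is the triangle inequality, and (3) holds by minimality because $\mathcal Z$ is finite. For (4), some point of $T(\mathcal Z)$ lies within $R_\mu(\theta)$ of $\theta$, and by (2) its radius is at most $2R_\mu(\theta)$. Also, two sets of mass above $1/2$ intersect, so $\rho(c_\mu,\theta)\le R_\mu(c_\mu)+R_\mu(\theta)$.

Say that $\mathbf z$ *refutes $\mu$ at level $A$* if $R_\mu(\theta)>A\,r_{\mathbf z}(\theta)$ for some $\theta$. Suppose that a proposal rule gives $F_{\mathbf z}(\mu)\ge\Phi$ whenever $\mathbf z$ refutes $\mu$ at level $A$. Then Lemma 7, Markov's inequality and (4) yield
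$$\mathbb P\big[\rho(\hat\theta,\theta)\le3A\,r_{\mathbf z}(\theta)\text{ for all }\theta\big]\ge1-4/\Phi.\tag{5}$$

### A.3 Proposals for a general metric

**Lemma 8.** *Let $M\ge32$, $J=1+\lfloor L/\log(M/16)\rfloor$ and $A=4J+2$. For every model $\mu$ there is a finitely supported $\pi_\mu$ such that $F_{\mathbf z}(\mu)\ge2^{M/16}$ for every $\mathbf z$ that refutes $\mu$ at level $A$.*

**Proof.** Let $\mathcal B\subseteq\mathcal Z^B$ be the finite set of refuting datasets. If it is empty, take the point mass at $\mu$. Otherwise fix a witness $\theta_a$ for each $a\in\mathcal B$, and write
$$u_a=r_a(\theta_a),\qquad R_a=R_\mu(\theta_a)>Au_a .$$
Let $P_a$ be the empirical distribution of the blocks of $a$. Let $Q_a$ be $P_a$ conditioned on $\{z:\rho(T(z),\theta_a)\le u_a\}$. Then $P_a-\frac34Q_a$ is a nonnegative measure of mass $1/4$.

For a finitely supported distribution $\pi$ over models, the logarithm of the Bayes factor on the dataset $a$ is
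$$G_a(\pi)=\log\mathbb E_{\nu\sim\pi}\exp\Big(M\sum_zP_a(z)\log\frac{\nu(z)}{\mu(z)}\Big).$$
Put $g_0=(M/16)\log2$. We first show that for every probability distribution $\xi$ on $\mathcal B$ there is a $\pi$ with
$$\sum_a\xi(a)G_a(\pi)>g_0.\tag{6}$$

**(I) A Markov chain.** Draw $a_0\sim\xi$. Given $a_j$, draw a block $y_j\sim Q_{a_j}$. Given $y_j$, draw $a_{j+1}=a$ with probability proportional to $\xi(a)Q_a(y_j)$. This defines a Markov chain
$$a_0\to y_0\to a_1\to y_1\to\cdots$$
in which every $a_j$ has law $\xi$. Almost surely, $T(y_j)$ is within $u_{a_j}$ of $\theta_{a_j}$ and within $u_{a_{j+1}}$ of $\theta_{a_{j+1}}$.

**(II) The chain moves slowly.** By (2),
$$R_{a_{j+1}}\le R_{a_j}+u_{a_j}+u_{a_{j+1}}\le R_{a_j}+(R_{a_j}+R_{a_{j+1}})/A .$$
For $j\le J$ it follows that $R_{a_j}\le(1+\frac2{A-1})^JR_{a_0}\le\sqrt e\,R_{a_0}$. Hence
$$\rho(\theta_{a_0},T(y_j))\le u_{a_0}+2\sum_{i=1}^ju_{a_i}\le\frac{(2J+1)\sqrt e}{A}R_{a_0}<R_{a_0}.$$
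Let $\sigma_{j,a}$ be the law of $y_j$ given $a_0=a$. By (3), it is supported on a set of $\mu$-mass at most $1/2$. Lemma 10(c) gives
$$D_j:=\mathbb E\,\mathrm{KL}(\sigma_{j,a_0}\,\|\,\mu)\ge\log2\qquad(1\le j\le J).\tag{7}$$

**(III) Information cannot always decay quickly.** Let $I_j$ be the mutual information $I(a_0;a_j)$. By Lemma 10(b),
$$I_1\le I(a_0;y_0)\le\log|\mathcal Z|,\qquad I_{j+1}\le I(a_0;y_j)\le D_j .$$
If $I_j\ge(M/16)D_j$ held for all $1\le j\le J$, then
$$\log|\mathcal Z|\ge I_1\ge(M/16)^JD_J>e^L\log2=npq\log2 .$$
This contradicts $\log_2|\mathcal Z|\le npq$. So we may fix $j\in\{1,\dots,J\}$ with
$$I_j<MD_j/16.\tag{8}$$

**(IV) The proposal.** For $a$ in the support of $\xi$, put $\nu_a=(\mu+\sigma_{j,a})/2$. Let $\pi$ be the law of $\nu_{a_0}$. Pointwise, $\nu_a/\mu\ge1/2$ and $\nu_a/\mu\ge\sqrt{\sigma_{j,a}/\mu}$. Given $(a_0,a_j)$, the block $y_j$ has law $Q_{a_j}$. Therefore
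$$\mathbb E\sum_zP_{a_j}(z)\log\frac{\nu_{a_0}(z)}{\mu(z)}\ \ge\ \frac34\,\mathbb E\log\frac{\nu_{a_0}(y_j)}{\mu(y_j)}-\frac{\log2}4\ \ge\ \frac38D_j-\frac{\log2}4\ \ge\ \frac{D_j}8,$$
where the last step is (7).

Apply Lemma 10(a) to $G_a(\pi)$, changing measure from $\xi$ to the law of $a_0$ given $a_j=a$. Averaged over $a\sim\xi$, the divergence term equals $I_j$. Thus, by (8) and (7),
$$\sum_a\xi(a)G_a(\pi)\ge\frac{MD_j}8-I_j>\frac{MD_j}{16}\ge g_0 .$$
This proves (6).

**(V) Removing $\xi$.** Each $G_a$ is the logarithm of a linear function of $\pi$, so it is concave. Hence the set
$$\mathcal C=\{x\in\mathbb R^{\mathcal B}:\text{ for some }\pi,\ x_a\le G_a(\pi)\text{ for all }a\}$$
is convex. Suppose it were disjoint from $[g_0,\infty)^{\mathcal B}$. The separating hyperplane theorem would give $\xi\ne0$ with $\langle\xi,x\rangle\le\langle\xi,x'\rangle$ for all $x\in\mathcal C$ and $x'\in[g_0,\infty)^{\mathcal B}$. Letting a coordinate of $x'$ tend to infinity shows that $\xi\ge0$. After normalization, $\sum_a\xi(a)G_a(\pi)\le g_0$ for every $\pi$, contradicting (6). So some $\pi$ has $G_a(\pi)\ge g_0$ for all $a\in\mathcal B$. ∎

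**Proof of Theorem 3.** Combine Lemma 8 with (5). For $M\ge32$ we have $\log(M/16)\ge\frac15\log M$. Also $\log M\le L$. Hence $J\le6L/\log M$ and $3A\le18J\le108L/\log M$. ∎

To pass to minimax radii, suppose that the rows are independent with law $P$ and that $\mathbb P[\rho(T,\theta)\le r]\ge7/8$. The block estimates are independent, so Lemma 11 gives
$$\mathbb P[r_{\mathbf z}(\theta)>r]\le e^{-B/32}\le e^{-M/16}.\tag{9}$$

### A.4 Proposals for Euclidean loss

**Proof of Theorem 4.** Fix a model $\mu$, and write $c=c_\mu$ and $R^*=R_\mu(c)$. For $H\subseteq\mathcal Z$, let $\nu_H$ be proportional to $\mu\,e^{\mathbf 1_H}$. If $P$ is the empirical distribution of the blocks, Lemma 11 gives
$$W_{\mathbf z}(\nu_H)/W_{\mathbf z}(\mu)\ge\exp\big(M(P(H)-\mu(H)-1/8)\big).\tag{10}$$

Let $\pi_\mu$ be the law of $\nu_H$, where $H$ equals each of the following sets with probability $1/2$:
$$H_0=\{z:\|T(z)-c\|_2>R^*\},\qquad H_1=\Big\{z:\operatorname{dist}\Big(\frac{\langle g,T(z)\rangle}{R^*}-U,\ \mathbb Z\Big)\le2\eta\Big\}.$$
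Here $\eta=1/200$, $g$ is a standard Gaussian vector, and $U$ is independent and uniform on $[0,1]$. If $R^*=0$, set $H_1=H_0$. The support of $\pi_\mu$ is finite because $\mathcal Z$ is.

Suppose that $\mathbf z$ refutes $\mu$ at level $A=2400$, with witness $\theta$. Write $R=R_\mu(\theta)$ and $r=r_{\mathbf z}(\theta)<R/2400$.

*Case $R>4R^*$.* If $\|T(z)-\theta\|_2\le r$, then (2) gives $\|T(z)-c\|_2\ge R-R^*-r>R^*$. So $P(H_0)\ge3/4$, while $\mu(H_0)<1/2$. By (10), $F_{\mathbf z}(\mu)\ge\frac12e^{M/8}$.

*Case $R\le4R^*$.* Now $R^*>0$, $r\le\eta R^*/3$, and $R\ge R^*/2$ by (4). Let $\mathcal E$ be the event that $\langle g,\theta\rangle/R^*-U$ is within $\eta$ of an integer. It has probability $1/100$ given any $g$, so it is independent of $g$.

Put $\zeta_z=\langle g,T(z)-\theta\rangle/R^*$. On $\mathcal E$, the inequality $|\zeta_z|\le\eta$ implies $z\in H_1$, which in turn implies $\operatorname{dist}(\zeta_z,\mathbb Z)\le3\eta$.

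- If $\|T(z)-\theta\|_2\le r$, then $\zeta_z$ has standard deviation at most $\eta/3$. So $\mathbb P[z\in H_1\mid\mathcal E]\ge0.99$.
- If $\|T(z)-\theta\|_2\ge R$, its standard deviation is at least $1/2$. A unimodal density $\varphi$ satisfies $\sum_{k\in\mathbb Z}\varphi(x+k)\le1+\max\varphi$, so $\zeta_z$ modulo one has density at most $2$. Hence $\mathbb P[z\in H_1\mid\mathcal E]\le12\eta=0.06$.

Blocks of the first kind have $P$-mass at least $3/4$. Blocks of the second kind have $\mu$-mass at least $1/2$, by (3). Therefore
$$\mathbb E[P(H_1)-\mu(H_1)-1/8\mid\mathcal E]\ge0.7425-0.53-0.125>1/12 .$$
By (10) and Jensen's inequality, $F_{\mathbf z}(\mu)\ge e^{M/12}/200$.

This bound holds in both cases, so (5) proves the first assertion. The second follows from (9), since $800e^{-10}+e^{-7.5}<1/8$. ∎

**Proof of Corollary 6.** Permute the rows uniformly at random, and take $m=\lfloor n/\lceil240L/\epsilon\rceil\rfloor$. Then $M\ge120$ and $m\ge\epsilon n/(482L)$. Let $T$ minimize the penalized objective on one block.

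Since $\frac1n\sum_ig_i=-\lambda\beta^*$, the gradient of a block objective at $\beta^*$ is the block average of the $g_i$ minus their overall average. Its expected squared norm is at most $v^2/m$. By $\lambda$-strong convexity, $\mathbb E\|T(z_b)-\beta^*\|_2^2\le v^2/(\lambda^2m)$.

Also $r_{\mathbf z}(\beta^*)^2\le\frac4B\sum_b\|T(z_b)-\beta^*\|_2^2$. Markov's inequality therefore gives $r_{\mathbf z}(\beta^*)\le10v/(\lambda\sqrt m)$ with probability at least $0.96$. The conclusion of Theorem 4 fails with probability at most $800e^{-10}<0.04$. ∎

### A.5 The price of privacy

Let $\Omega$ be a nonempty set with $|\Omega|\le p^{1/5}$, and put $\ell=\lfloor p^{4/5}\rfloor$. Given $\theta:\Omega\to\{0,1\}^\ell$ and $H\subseteq\Omega$, let $\theta_H\in\{0,1\}^p$ be the row with one slot of $\ell$ bits for each $v\in\Omega$. The slot contains $\theta(v)$ if $v\in H$, and zeros otherwise. Unused columns are zero.

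**Lemma 9.** *Let $p$ be large, $\epsilon\le1$ and $\delta\le\epsilon/p$. Let $\theta$ be uniformly random. Let $H_1,\dots,H_n$ be i.i.d. subsets of $\Omega$, independent of $\theta$, with*
$$\mathbb P[v\in H_1]\le\frac{\log p}{30\,\epsilon n}\qquad\text{for all }v\in\Omega.\tag{11}$$
*If $\hat\theta$ is computed from the rows $\theta_{H_1},\dots,\theta_{H_n}$ and is $(\epsilon,\delta)$-private between features, then*
$$\mathbb P[\hat\theta(v)=\theta(v)\text{ for some }v]\le3p^{-1/20}.$$

**Proof.** Fix $v$, and put $t=\lfloor\log p/(4\epsilon)\rfloor$. The probability that $v$ belongs to more than $t$ of the sets is at most
$$\Big(\frac{en\,\mathbb P[v\in H_1]}{t+1}\Big)^{t+1}\le\Big(\frac{4e}{30}\Big)^{t+1}\le e^{-(t+1)}\le p^{-1/4}.$$

Condition on sets for which this does not happen. Flipping bit $k$ of $\theta(v)$ then changes at most $t$ entries of the table, and it preserves the law of $\theta$. By Lemma 12 and $e^{\epsilon t}\le p^{1/4}$,
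$$\mathbb P[\hat\theta(v)=\theta(v)]\le p^{1/4}\,\mathbb P[\hat\theta(v)=\theta(v)\oplus e_k]+t\,p^{1/4}\delta .$$
The events on the right are disjoint for $k=1,\dots,\ell$. Averaging over $k$ bounds the left side by $p^{1/4}/\ell+p^{-3/4}\log p$, which is at most $2p^{-1/4}$ for large $p$.

Each word is thus recovered with unconditional probability at most $3p^{-1/4}$. A union bound over $\Omega$ finishes the proof. ∎

**Proof of Theorem 5.** Take $p$ large enough that Lemma 9 applies and $3p^{-1/20}<7/8$. In both lower bounds the rows have the form $\theta_H$, and the non-private estimator is the entrywise maximum of $m$ rows. It equals $\theta$ on the union of their sets $H$. Put $\gamma=\min(1,3/m)$, so that $(1-\gamma)^m\le e^{-3}<1/8$. The right side of (11) equals $1/(30mS)$.

*Part (i).* Let $\Omega$ be a single point, and regard $\theta$ as an element of $\{0,1\}^\ell\subset\mathbb R^\ell$. Let $H=\Omega$ with probability $\gamma$, and $H=\emptyset$ otherwise. Then $r_m=0$. Since $S\le1/90$, condition (11) holds. An estimate at Euclidean distance less than $1/2$ from $\theta$ rounds to $\theta$. Lemma 9 therefore gives $r_n^{\epsilon,\delta}\ge1/2$, and $\Gamma=\infty$.

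*Lower bound in (ii).* Let $s$ be a power of two with $90S\le s<180S$, and put
$$h=\Big\lfloor\frac{\log p}{5\log s}\Big\rfloor .$$
Suppose first that $h\ge1$. Let $\Omega=\mathbb F_s^h\setminus\{0\}$, so that $|\Omega|\le p^{1/5}$. Let $\Theta$ be the set of all maps $\Omega\to\{0,1\}^\ell$, with
$$\rho(\theta,\theta')=\min\{\operatorname{codim}V:\ V\text{ a subspace of }\mathbb F_s^h,\ \theta=\theta'\text{ on }V\setminus\{0\}\}.$$
This is a metric with values in $\{0,\dots,h\}$, because codimension is subadditive under intersection.

With probability $1-\gamma$, let $H$ be empty. Otherwise let $H=\ker\phi\setminus\{0\}$ for a uniformly random linear functional $\phi$. A kernel has codimension at most one, so $r_m\le1$.

Each $v\in\Omega$ lies in $H$ with probability $\gamma/s\le1/(30mS)$, so (11) holds. If $\rho(\hat\theta,\theta)<h$, the two maps agree on the nonzero points of a nonzero subspace, and hence at some $v\in\Omega$. Lemma 9 gives $r_n^{\epsilon,\delta}\ge h$, so $\Gamma\ge h$.

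In all cases $\Gamma\ge1$. Indeed, take a two-point space $\Theta$ with distance one and attach both targets to the same distribution. Both minimax radii then equal one. Since $s\le S^2$,
$$\Gamma\ge\max(1,h)\ge\frac{\log p}{10\log s}\ge\frac{\log p}{20\log S}.$$

*Upper bound in (ii).* We have $L\le3\log p$ and $B\ge n/(2m)$. Hence $M\ge S/12\ge100$ and $\log M\ge\frac12\log S$. For any $r>r_m$, apply Theorem 3 to an estimator that attains radius $r$. By (9), except with probability $5\cdot2^{-M/16}<1/8$, the error is at most
$$108\,\frac{L}{\log M}\,r\le648\,\frac{\log p}{\log S}\,r .$$
Let $r$ decrease to $r_m$. ∎

## Appendix B. Supporting results

**Lemma 10 (Standard information inequalities; see Cover and Thomas, 2006).** *On finite sets, the following hold.*

*(a) For distributions $\xi,\xi'$ and a real function $g$, $\ \log\mathbb E_\xi e^g\ge\mathbb E_{\xi'}g-\mathrm{KL}(\xi'\|\xi)$.*

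*(b) If $a\to y\to a'$ is a Markov chain with $y\in\mathcal Z$, then $I(a;a')\le I(a;y)\le\log|\mathcal Z|$. Also $I(a;y)\le\mathbb E\,\mathrm{KL}(\mathrm{Law}(y\mid a)\,\|\,\mu)$ for every distribution $\mu$ on $\mathcal Z$.*

*(c) If $\sigma$ is supported on $H$, then $\mathrm{KL}(\sigma\|\mu)\ge\log(1/\mu(H))$.*

**Lemma 11 (Hoeffding, 1963).** *If $Y$ takes values in $[0,1]$, then $\log\mathbb E e^Y\le\mathbb EY+1/8$. The average of $B$ independent such variables falls below its mean by $u$ or more with probability at most $e^{-2Bu^2}$.*

**Lemma 12 (Group privacy).** *If an algorithm is $(\epsilon,\delta)$-private between features and $\mathbf X,\mathbf X'$ differ in at most $t$ entries, then*
$$\mathbb P[\mathrm{Alg}(\mathbf X)\in\mathcal D]\le e^{t\epsilon}\,\mathbb P[\mathrm{Alg}(\mathbf X')\in\mathcal D]+t\,e^{t\epsilon}\delta .$$

This follows by applying Definition 1 at most $t$ times.

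**Lemma 13 (Ben-Or et al., 1988; Asharov and Lindell, 2017).** *Let $K$ parties with private pairwise channels hold inputs from finite sets. For every deterministic function of these inputs there is a protocol that gives its value to all parties. If the parties follow the protocol, the law of the view of any coalition of fewer than $K/2$ parties depends only on the coalition's inputs and that value.*
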